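\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{reparameterization}{Reparameterization}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inv}{^{-1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Weak Identification in Low-Dimensional Factor Models with Any Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Cox2024} rewrites models with one or two factors in terms of entries of the observed covariance matrix and one potentially weakly identified factor variance. This paper gives closed-form reparameterizations of that kind for any number $m$ of factors and any number $d\le m$ of potentially weakly identified variances. Finitely many of them cover exactly the parameter values at which the other $m-d$ factors satisfy the Anderson--Rubin row-deletion condition. On each domain $d$ is minimal, and the condition cannot be weakened to any other assumption stating that a polynomial in the loadings is nonzero. For $d=1$, the identified set for the remaining variance is one point, two points, or its whole range, and we characterize each case. At interior parameter values, plug-in statistics for the joint hypothesis on the $d$ variances have chi-squared limits at every strength of identification, provided there are at least as many moments as parameters.
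\end{abstract}

\section{Introduction}

A low-dimensional factor model explains the covariances among a fixed number of observed variables by a few latent ones. Identification fails at some parameter values, and Wald inference is unreliable near them. The tests of \citet{StockWright2000} and \citet{Kleibergen2005} are designed for this situation. Their ``plug-in'' versions estimate the nuisance parameters and subtract a degree of freedom for each. This is justified when the nuisance parameters are strongly identified, which loadings and error variances need not be.

\citet{Cox2024} solves this problem for one factor, and for two factors when the first has three nonzero loadings. He replaces all parameters but one by entries of the observed covariance matrix, and his Proposition 1 determines when the remaining parameter is identified. His results do not cover three or more factors, or two factors with unrestricted loadings.\footnote{\citet{Cox2024} refers to a supplementary section that discusses whether such extensions are possible. We have not seen that section, and our comparisons are with the main text.}

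This paper treats any number $m$ of factors. Choose $d\le m$, and suppose the first $m-d$ columns of the loading matrix, taken alone, satisfy the row-deletion condition of \citet{AndersonRubin1956}. Apart from the normalization, the last $d$ columns are arbitrary. Theorem \ref{thm1} covers this parameter space by finitely many closed-form reparameterizations. Each consists of observed variances and covariances together with the variances of the last $d$ factors. Cox's two reparameterizations are the cases $(m,d)=(1,1)$ and $(2,1)$. The theorem is sharp in two respects. No continuous reparameterization of the same domains leaves fewer than $d$ parameters potentially unidentified. And among assumptions stating that a polynomial in the loadings is nonzero, only those that imply ours allow the $d$ variances and the observed covariance matrix to determine the model.

For $d=1$, Theorem \ref{thm2} characterizes identification for every $m$. The moments are either constant in the remaining parameter or at most two-to-one in it, counting multiplicity. The cases are distinguished by a rank condition and a system of linear equations. Two cases are absent when $m\le2$: a two-point identified set, and point identification with a singular Jacobian.

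We give two further results. Proposition \ref{prop1} gives a negative answer, for continuous reparameterizations, to the question in Remark 3.3 of \citet{Cox2024}: with $d=1$ and at least $2m+1$ variables, loss of identification cannot be expressed as the vanishing of a subvector. Proposition \ref{prop2} derives the null limits of the plug-in Anderson--Rubin (AR) and K statistics along all sequences with an interior limit.

Our construction builds on earlier identification arguments. Recovering an entry of a low-rank matrix from a vanishing minor goes back to \citet{Albert1944} and \citet{AndersonRubin1956}, and \citet{IharaKano1986} use it for estimation. \citet{Williams2020} identifies factor models from subsets of the covariances. A reparameterization needs more than such formulas, because the covariances used must vary freely and be exactly as numerous as the parameters they replace. The main step here is to select such a set for every admissible loading matrix. The idea of using covariances as coordinates is Cox's. \citet{HanMcCloskey2019} obtain reparameterizations in other models from differential equations.

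There is also a literature on identification beyond the row-deletion condition. \citet{WilsonWorcester1939} give a six-variable example with two three-factor solutions. \citet{Shapiro1985} and \citet{BekkerTenBerge1997} prove generic local and global identification, and \citet{Hosszejni2022} study generic identification under zero restrictions. Weak identification occurs near the exceptional points that generic results leave out. Theorem \ref{thm2} includes those points.

Section \ref{sec2} sets up the model. Section \ref{sec3} gives the reparameterizations, Section \ref{sec4} studies identification when $d=1$, and Section \ref{sec5} treats testing. Section \ref{sec6} concludes. Proofs are in the Appendix.

\section{A Low-Dimensional Factor Model}\label{sec2}

Let $W=\Lambda f+\epsilon$ be a vector of $p$ observed variables driven by $m$ factors, where $p>m\ge1$. The factors have a positive definite covariance matrix $\Sigma$. The errors are uncorrelated with the factors and have a positive definite diagonal covariance matrix $\Phi$. As in \citet{Cox2024}, we normalize $\Lambda=(I_m,L')'$. The covariance matrix of $W$ is
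\begin{equation}
\Omega(\gamma)=G+\Phi,\qquad G=\Lambda\Sigma\Lambda',
\end{equation}
where $\gamma=(L,\Sigma,\Phi)$ ranges over an open set $\Gamma\subset\R^q$ and $q=(p-m)m+m(m+1)/2+p$. There are $k=p(p+1)/2$ moments.

Set subscripts select rows, or rows and columns, and $[m]=\{1,\dots,m\}$. We write $\lambda_j'$ for row $j$ of $\Lambda$, $e_j$ for a unit vector, and $\col$ for the column space. Since
\begin{equation}\label{recover}
\Sigma=G_{[m][m]},\qquad \Lambda=G_{[p][m]}\Sigma\inv,
\end{equation}
a point of $\Gamma$ is the same thing as a pair $(G,\Phi)$ in which $G$ is symmetric of rank $m$ with a positive definite leading $m\times m$ block.

Fix $d\in\{0,\dots,m\}$ and let
\[
a=m-d,\qquad S=\{a+1,\dots,m\},\qquad \beta=(\Sigma_{jj})_{j\in S}.
\]
Let $\Lambda^{(a)}$ denote the first $a$ columns of $\Lambda$. It satisfies the \emph{row-deletion condition} if, whichever single row is removed, the remaining rows contain two disjoint bases of $\R^a$. Define
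\[
\Gamma_d=\{\gamma\in\Gamma:\ \Lambda^{(a)}\text{ satisfies the row-deletion condition}\},
\]
with $\Gamma_m=\Gamma$. Thus $\Gamma_0$ is the set on which \citet{AndersonRubin1956} prove identification. When $m=2$, $\Gamma_1$ is the set on which the first factor has at least three nonzero loadings.

The condition can be restated by counting. For $C\subset[p]$, let
\begin{equation}
u(C)=\dim\{y\in\col\Lambda:\ y_j=0\text{ for }j\notin C\}=m-\rank\Lambda_{C^c},\qquad \kappa(C)=2u(C)-|C|.
\end{equation}
After a rotation, $u(C)$ of the factors load only on variables in $C$. Call $C$ \emph{critical} if it is nonempty and $\kappa(C)\ge0$.

\begin{lemma}\label{lem1}
(a) $\gamma\in\Gamma_d$ if and only if every critical set meets $S$.

(b) A minimal critical set $C$ is a singleton or has $|C|=2u(C)$.

(c) If $\gamma\in\Gamma_1$ has a critical set, then it has a unique minimal one, $C_*$, and $m\in C_*$. If $C_*\ne\{m\}$, then $\kappa(C)\le0$ for all $C$.
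\end{lemma}

\section{Any Number of Factors}\label{sec3}

The following device selects the covariances that become parameters. Let $R=[p]\setminus S$.

\begin{definition}\label{def1}
A \emph{scheme} $M$ consists of disjoint $a$-element sets $J_0,J_1\subset R$, distinct indices $v_1,\dots,v_a\in R$, and sets $T_l\subset R\setminus\{v_1,\dots,v_l\}$ with $|T_l|=a-l+1$ for $l\le a$. We call $J_0$ and $R\setminus J_0$ the two \emph{sides}, and we require $\{v_l\}\cup T_l$ to lie within one side for each $l$. Let
\[
B_l=\{v_1,\dots,v_{l-1}\}\cup T_l\quad(l\le a),\qquad B_{a+1}=\{v_1,\dots,v_a\}.
\]
The \emph{domain} of $M$ is
\[
\Gamma(M)=\{\gamma\in\Gamma:\ \det\Lambda^{(a)}_B\ne0\text{ for }B=J_0,J_1,B_1,\dots,B_{a+1}\}.
\]
When $a=0$ there is only the empty scheme, and its domain is $\Gamma$.
\end{definition}

Each domain is open and dense in $\Gamma$, because for generic $L$ any $a$ rows of $\Lambda^{(a)}_R$ are linearly independent.

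\begin{reparameterization}\label{rep1}
Given a scheme, let $\pi$ collect the entries
\begin{enumerate}[label=(\roman*),nosep]
\item $\Omega_{jj}$ for all $j$;
\item $\Omega_{ij}$ for each unordered pair of distinct indices that meets $S$;
\item $\Omega_{ij}$ for $i\in J_0$ and $j\in R\setminus J_0$;
\item $\Omega_{v_lj}$ for $j\in T_l$ and $l\le a$.
\end{enumerate}
The new parameter is $\theta=(\pi',\beta')'$.
\end{reparameterization}

The inverse is computed one row of $G$ at a time. Off the diagonal, $G$ and $\Omega$ agree. Hence $\theta$ contains the rows of $G$ indexed by $S$ and all entries that join opposite sides. Write $\bar B=B\cup S$. Let $A_l=J_1$ if $v_l\in J_0$, and $A_l=J_0$ otherwise. For $l=1,\dots,a$ in turn, complete row $v_l$ by
\begin{equation}\label{step}
G_{v_lj}=G_{v_l\bar B_l}\,(G_{\bar A_l\bar B_l})\inv\,G_{\bar A_lj}\qquad\text{for $j$ on the same side as $v_l$}.
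\end{equation}
Then, with $B=\bar B_{a+1}$, set
\begin{equation}\label{last}
G=G_{[p]B}(G_{BB})\inv G_{B[p]},\qquad \Phi_{jj}=\Omega_{jj}-G_{jj}.
\end{equation}

\begin{theorem}\label{thm1}
Let $p>m\ge1$ and $0\le d\le m$.
\begin{enumerate}[label=(\alph*)]
\item For every scheme $M$, Reparameterization \ref{rep1} is a diffeomorphism from $\Gamma(M)$ onto an open set $\Theta(M)\subset\R^q$. Its inverse is given by (\ref{step}), (\ref{last}), and (\ref{recover}). The inverse is rational, with denominators that do not vanish on $\Theta(M)$.
\item The union of the domains $\Gamma(M)$ is exactly $\Gamma_d$. The map $\gamma\mapsto(\Omega(\gamma),\beta)$ is one-to-one on $\Gamma_d$.
\item If $b:\Gamma(M)\to\R^{d'}$ is continuous and $\gamma\mapsto(\Omega(\gamma),b(\gamma))$ is one-to-one on $\Gamma(M)$, then $d'\ge d$.
\item Let $P$ be a polynomial in $L$, and let $\Gamma_P=\{\gamma\in\Gamma:P(L)\ne0\}$. The map $\gamma\mapsto(\Omega(\gamma),\beta)$ is one-to-one on $\Gamma_P$ if and only if $\Gamma_P\subset\Gamma_d$.
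\end{enumerate}
\end{theorem}

\textbf{Remarks.} \textbf{3.1.} The entries of $\pi$ are observed variances and covariances, so they are strongly identified. The other entries of $\Omega$ form a rational function $\tau(\pi,\beta)$. This is the structure required by Assumption 1 of \citet{CoxBounds}.

\textbf{3.2.} For $a\ge1$ and $p\ge m+a+1$, a convenient scheme is
\[
J_0=[a],\quad v_1=m+1,\quad J_1=T_1=\{m+2,\dots,m+a+1\},
\]
with $v_l=l-1$ and $T_l=\{l,\dots,a\}$ for $l\ge2$. Its domain is given by
\begin{equation}\label{anchor}
\lambda_{m+1,1}\cdots\lambda_{m+1,a}\,\det\Lambda^{(a)}_{J_1}\ne0.
\end{equation}
Here $\pi$ consists of the variances, the covariances that involve one of the first $m$ variables, and the $a$ covariances $\Omega_{J_1,m+1}$. For $(m,d)=(2,1)$, condition (\ref{anchor}) reads $\lambda_{31}\lambda_{41}\ne0$, and we recover Reparameterization 2 of \citet{Cox2024}. For $(m,d)=(3,1)$ it reads
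\[
\lambda_{41}\lambda_{42}(\lambda_{51}\lambda_{62}-\lambda_{52}\lambda_{61})\ne0,
\]
and $\Omega_{45}$ and $\Omega_{46}$ replace the first two factor variances.

\textbf{3.3.} Condition (\ref{anchor}) fails when $a\ge2$ and each variable loads on only one factor. Other schemes cover this case. If each of the first $a$ factors has three such dedicated measures, put one in $J_0$, put one in $J_1$, and let the third measure of factor $l$ be $v_l$. Let $T_l$ be the members of $J_1$ that measure factors $l,\dots,a$. The zero loadings are not imposed on the model. They only describe a point in the domain.

\textbf{3.4.} Part (d) explains why determinants appear. An assumption that certain individual loadings are nonzero allows every entry of $L$ to equal one. If $a\ge2$, the set $\{1,2\}$ is then critical and misses $S$. Such assumptions therefore cannot suffice when $d\le m-2$. Part (d) also shows that the bound $p\ge m+a+1$ in Remark 3.2 cannot be lowered by another choice of nonzero $P$, since $\Gamma_d$ is empty below it.

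\textbf{3.5.} The case $d=m$ is elementary and needs no assumption on $L$. It includes two factors with unrestricted loadings. By part (c), two potentially weakly identified parameters are then unavoidable. \qed

\section{One Weakly Identified Parameter}\label{sec4}

In this section $d=1$, so $\beta=\Sigma_{mm}$. Fix a scheme $M$ and a point $\gamma\in\Gamma(M)$ with coordinates $(\pi,\beta)$. The range of the last parameter and its identified set are
\[
\mathcal B(\pi)=\{b:(\pi,b)\in\Theta(M)\},\qquad \mathcal I=\{b\in\mathcal B(\pi):\tau(\pi,b)=\tau(\pi,\beta)\}.
\]

The equations that define $\mathcal I$ are nonlinear, but they become linear in the \emph{reciprocals} of the changes in the error variances. Suppose $C_*$ exists and is not $\{m\}$, so that $|C_*|=2u$ with $u=u(C_*)$. Let the columns of the $m\times u$ matrix $U$ be a basis for the null space of $\Lambda_{C_*^c}$, and let $z_j=U'\lambda_j$. Consider the linear system
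\begin{equation}\label{star}
\sum_{j\in C_*}x_j\,z_jz_j'=U'\Sigma\inv U
\end{equation}
in the $2u$ unknowns $x_j$. Call it \emph{singular} if the matrices $z_jz_j'$, $j\in C_*$, are linearly dependent. Neither this property nor the solution set depends on the choice of $U$.

\begin{theorem}\label{thm2}
Let $d=1$ and $\gamma\in\Gamma(M)$. Derivatives of $\tau$ are evaluated at $(\pi,\beta)$.
\begin{enumerate}[label=(\alph*)]
\item If there is no critical set, then $\mathcal I=\{\beta\}$ and $\partial\tau/\partial\beta\ne0$.
\item If $C_*\ne\{m\}$ and (\ref{star}) is not singular, then $\partial\tau/\partial\beta\ne0$ and $\mathcal I$ has at most two points. A second point exists if and only if (\ref{star}) has a solution with no zero coordinate and $(G-D,\Phi+D)\in\Gamma(M)$ for $D=\sum_{j\in C_*}x_j\inv e_je_j'$. That point is $\beta-1/x_m$.
\item If $C_*\ne\{m\}$ and (\ref{star}) is singular and has no solution, then $\mathcal I=\{\beta\}$, $\partial\tau/\partial\beta=0$, and $\partial^2\tau/\partial\beta^2\ne0$.
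\item If $C_*=\{m\}$, or if (\ref{star}) is singular and has a solution, then $\mathcal I=\mathcal B(\pi)$.
\end{enumerate}
If $C_*$ exists and $u(C_*)\le2$, then case (d) holds.
\end{theorem}

\textbf{Remarks.} \textbf{4.1.} The four cases are exhaustive. For every $m$, the function $\tau(\pi,\cdot)$ is therefore constant or takes each value at most twice on $\mathcal B(\pi)$, counting multiplicity. It is constant if and only if its first two derivatives vanish at one point.

\textbf{4.2.} When $m\le2$, only (a) and (d) can occur. This is the dichotomy in Proposition 1 of \citet{Cox2024}.

\textbf{4.3.} The other cases occur with $m=3$ and $p=6$, using the scheme in Remark 3.2. Let $L_{jl}=1/(j+l-1)$. All minors of this Cauchy matrix are nonzero, so $C_*=[6]$ and we may take $U=I_3$. The diagonal equations in (\ref{star}) determine $x_1,x_2,x_3$. With $\Psi=\Sigma\inv$, the others are
\[
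\sum_{j=1}^3\frac{x_{3+j}}{j(j+1)(j+2)}\,(j,\,j+1,\,j+2)=(\Psi_{23},\Psi_{13},\Psi_{12}).
\]
The three vectors on the left span a plane, so the system is singular. Case (d) holds if $\Psi_{23}-2\Psi_{13}+\Psi_{12}=0$, and case (c) holds otherwise. Thus identification can depend on $\Sigma$ with the loadings held fixed. Case (c) is an instance of the identification without first-order identification studied by \citet{Sargan1983}. Two-point sets, as in \citet{WilsonWorcester1939}, are obtained from (\ref{pair}) in the Appendix with $u=3$ and a generic matrix $A$ of norm less than one. \qed\medskip

Theorem \ref{thm2} leads to a measure of identification strength that depends only on $\pi$. By Theorem \ref{thm1}(a), we can write
\[
\frac{\partial\tau}{\partial\beta}(\pi,\beta)=\frac{s_0(\pi)+s_1(\pi)\beta+\dots+s_r(\pi)\beta^r}{c(\pi,\beta)},
\]
where the $s_j$ are vectors of polynomials and the polynomial $c$ has no zero on $\Theta(M)$. Let $s(\pi)$ stack the $s_j(\pi)$. Then $s(\pi)=0$ exactly in case (d). The following extends Definitions 1 and 2 of \citet{Cox2024}.

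\begin{definition}
A sequence $(\pi_n,\beta_n)$ with a limit in $\Theta(M)$ is \emph{weakly identified} if $\sqrt n\,s(\pi_n)$ has a finite limit.
\end{definition}

Because of case (c), $s(\pi)$ cannot be replaced by the derivative at the true value when $m\ge3$.

In \citet{AndrewsCheng2012}, identification is lost exactly when a subvector of the parameters is zero. Remark 3.3 of \citet{Cox2024} leaves open whether a further reparameterization gives the one-factor model this structure. The next result rules this out, for one factor and for more.

\begin{proposition}\label{prop1}
Let $d=1$ and $p\ge2m+1$. Let $\mathcal U\subset\Gamma(M)$ be either the set where $\mathcal I\ne\{\beta\}$ or the set where $\mathcal I=\mathcal B(\pi)$. There is no continuous one-to-one map $\zeta:\Gamma(M)\to\R^q$ for which $\mathcal U$ is the zero set of a subvector of $\zeta$.
\end{proposition}

\section{Identification-Robust Hypothesis Tests}\label{sec5}

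Now let $1\le d\le m$. Given a sample covariance matrix $\widehat\Omega_n$ and a variance estimator $\widehat V_n$, let $\bar g_n(\gamma)=\vech(\widehat\Omega_n-\Omega(\gamma))$ and $\mathcal J(\gamma)=\partial\vech\Omega(\gamma)/\partial\gamma'$. The AR statistic of \citet{StockWright2000} and the K statistic of \citet{Kleibergen2005} are
\[
Q_n(\gamma)=n\|\widehat V_n^{-1/2}\bar g_n(\gamma)\|^2,\qquad
K_n(\gamma)=n\|\Pi_{\widehat V_n^{-1/2}\mathcal J(\gamma)}\widehat V_n^{-1/2}\bar g_n(\gamma)\|^2,
\]
where $\Pi_X$ is the orthogonal projection onto $\col X$. The plug-in tests of a value of $\beta$ evaluate them at the null-imposed estimator.

\begin{proposition}\label{prop2}
Let $\mathcal K\subset\Gamma_d$ be compact, and let the true values $\gamma_n$ converge to an interior point $\gamma_*$ of $\mathcal K$. Suppose $\sqrt n\,\bar g_n(\gamma_n)\to_dN(0,V)$ and $\widehat V_n\to_pV$, with $V$ positive definite. Let $\hat\gamma_n$ be a measurable minimizer of $Q_n$ over the points of $\mathcal K$ that have the same $\beta$ as $\gamma_n$.
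\begin{enumerate}[label=(\alph*)]
\item $Q_n(\hat\gamma_n)\to_d\chi^2_{k-q+d}$.
\item If $k\ge q$, then $K_n(\hat\gamma_n)$ and $Q_n(\hat\gamma_n)-K_n(\hat\gamma_n)$ converge jointly to independent $\chi^2_d$ and $\chi^2_{k-q}$ variables.
\end{enumerate}
\end{proposition}

\textbf{Remarks.} \textbf{5.1.} The statistics do not involve a scheme. A researcher who maintains $\gamma\in\Gamma_d$ need not know which determinants are nonzero.

\textbf{5.2.} Given Theorem \ref{thm1}, part (a) follows by the standard argument. Part (b) needs more, because the columns of $\mathcal J$ can become dependent at several different rates. \citet{AndrewsGuggenberger2017} study this difficulty in general moment models. Here $\mathcal J$ is polynomial, and no rank condition on its limit is needed.

\textbf{5.3.} To test one coordinate of $\beta$, project over the other $d-1$. The resulting AR test uses $k-q+d$ degrees of freedom, compared with $k$ for full projection. With two factors and unrestricted loadings, this saves $3p-3$ degrees of freedom.

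\textbf{5.4.} Interiority matters. \citet{CoxBounds} discusses plug-in tests near the boundary. \qed

\section{Conclusion}\label{sec6}

When $m-d$ of the factors satisfy the row-deletion condition, a factor model can be written in closed form in terms of observed covariances and $d$ factor variances. This makes plug-in inference available for any number of factors. For $d=1$, the identified set is one point, two points, or the whole range. We have not characterized the identified set for $d\ge2$.

\appendix
\section{Proofs}

The support of a diagonal matrix $D$ is $\{j:D_{jj}\ne0\}$, and $D_C$ is its principal submatrix on $C$. For $C\subset[p]$, let the columns of $U$ be a basis for the null space of $\Lambda_{C^c}$, and let $Z=\Lambda_CU$. Then $Z$ has full column rank $u(C)$, and $\Lambda U$ is $Z$ padded with zeros. Let the columns of $N$ be an orthonormal basis of $(\col\Lambda)^\perp$. A vector in $\R^C$ is orthogonal to $\col N_C$ exactly when its padded version lies in $\col\Lambda$. Hence
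\begin{equation}\label{dual}
\col N_C=(\col Z)^\perp,\qquad \rank N_C=|C|-u(C)=\tfrac12(|C|-\kappa(C)).
\end{equation}
We use three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item If two subspaces of $\R^C$ are orthogonal for a nondegenerate bilinear form, their dimensions sum to at most $|C|$.
\item $\col\Lambda^{(a)}$ consists of the vectors in $\col\Lambda$ that vanish on $S$. So for $C\subset R$, $u(C)=a-\rank\Lambda^{(a)}_{R\setminus C}$. In particular, if $\Lambda^{(a)}_B$ is nonsingular, then $|B\cap C|\ge u(C)$.
\item The derivatives of $G$ along smooth paths through $\gamma$ are exactly the matrices $\Lambda X'+X\Lambda'$ with $X\in\R^{p\times m}$. The path $(\Lambda+tX\Sigma\inv)\Sigma(\Lambda+tX\Sigma\inv)'$ attains each one. They are the symmetric matrices $\Delta$ with $N'\Delta N=0$.
\end{enumerate}

\subsection{Two Lemmas}

\begin{proof}[Proof of Lemma \ref{lem1}]
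(a) If $a=0$, then $u(C)=0$ for $C\subset R$ by (F2), and both statements hold. Let $a\ge1$. Suppose $\gamma\in\Gamma_d$ and $j\in C\subset R$. There are two disjoint bases that avoid $j$, so $|C|\ge2u(C)+1$ by (F2), and $C$ is not critical.

For the converse we use the base packing theorem of \citet{Edmonds1965}: a family of vectors in $\R^a$ indexed by a finite set $E$ contains two disjoint bases if and only if $|C|\ge2(a-\rank(E\setminus C))$ for all $C\subset E$. Take the rows of $\Lambda^{(a)}$ indexed by $E=R\setminus\{j\}$, where $j\in R$. The inequality reads $|C|\ge2u(C\cup\{j\})$, which holds because $C\cup\{j\}$ is not critical. The bases obtained also avoid every row in $S$.

(b) Removing one element from $C$ lowers $u$ by at most one, and so lowers $\kappa$ by at most one. A set with $|C|\ge2$ and $\kappa(C)\ge1$ is therefore not minimal.

(c) Every critical set contains $m$ by (a). If $\{m\}$ is critical, we are done. Otherwise, $\kappa(C)\ge1$ would make $C\setminus\{m\}$ critical, so $\kappa\le0$. Submodularity of rank gives
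\[
\kappa(C\cap C')\ge\kappa(C)+\kappa(C')-\kappa(C\cup C').
\]
Hence the intersection of two critical sets, which contains $m$, is critical.
\end{proof}

\begin{lemma}\label{lem2}
If $D$ is diagonal with nonempty support $C$, then
\[
\rank(G-D)=m-\kappa(C)+\rank\big(U'\Sigma\inv U-Z'D_C\inv Z\big).
\]
In particular, if $\tilde\gamma\ne\gamma$ and $\Omega(\tilde\gamma)=\Omega(\gamma)$, then the support of $D=G-\tilde G=\tilde\Phi-\Phi$ is critical for $\gamma$.
\end{lemma}

\begin{proof}
Let $H=\Sigma\inv-\Lambda_C'D_C\inv\Lambda_C$. Taking Schur complements of $\Sigma\inv$ and of $D_C$ gives
\[
m+\rank(D-G)=\rank\begin{pmatrix}\Sigma\inv&\Lambda'\\\Lambda&D\end{pmatrix}
=|C|+\rank\begin{pmatrix}H&\Lambda_{C^c}'\\\Lambda_{C^c}&0\end{pmatrix}.
\]
Change bases so that $\Lambda_{C^c}$ is an identity matrix of order $m-u(C)$ bordered by zeros, and use the two identity blocks to clear their rows and columns. This shows that the last rank is $2(m-u(C))+\rank(U'HU)$, which gives the formula. For the second claim, $D\ne0$ by (\ref{recover}), and $\rank(G-D)=m$ forces $\kappa(C)\ge0$.
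\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\emph{Part (a).} The entries listed in Reparameterization \ref{rep1} are distinct. Indeed, the pairs in (iv) lie within a side, those in (iii) do not, and the pairs listed at step $l$ contain $v_l$ while later ones do not. Their number is
\[
p+\Big(d(p-d)+\frac{d(d-1)}2\Big)+a(p-m)+\frac{a(a+1)}2=q-d.
\]
So $\theta\in\R^q$.

For an $a$-element set $B\subset R$, the matrix $\Lambda_{\bar B}$ is, up to row order, block triangular with diagonal blocks $\Lambda^{(a)}_B$ and $I_d$. On $\Gamma(M)$ it is therefore nonsingular for each $B$ in Definition \ref{def1}. Whenever $\Lambda_A$ and $\Lambda_B$ are nonsingular, so is $G_{AB}=\Lambda_A\Sigma\Lambda_B'$, and
\[
G_{iB}(G_{AB})\inv G_{Aj}=\lambda_i'\Sigma\lambda_j=G_{ij}.
\]
Thus (\ref{step}) and (\ref{last}) are valid identities on $\Gamma(M)$.

We check by induction that their right sides are known when needed. Suppose the rows in $S\cup\{v_1,\dots,v_{l-1}\}$ are known, and by symmetry so are the columns. The other entries on the right of (\ref{step}) are $G_{v_lT_l}$, $G_{A_lT_l}$, and $G_{A_lj}$. The first is listed in (iv). The other two are listed in (iii), because $A_l$ is on the side opposite to $v_l$. So (\ref{step}), with (ii) and (iii), gives all of row $v_l$, including its diagonal entry. After $a$ steps, all rows in $\bar B_{a+1}$ are known, which is what (\ref{last}) requires.

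The recursion uses only sums, products, and division by determinants that are nonzero on $\Theta(M)$. It therefore defines a rational map, with denominators that do not vanish on $\Theta(M)$, which is a left inverse of $\gamma\mapsto\theta$. Hence $\gamma\mapsto\theta$ is one-to-one with a nonsingular derivative. The inverse function theorem completes the proof.

\medskip\emph{Part (b).} Let $\gamma\in\Gamma(M)$, and suppose $C\subset R$ is critical. Then $u=u(C)\ge1$ and $|C|\le2u$. Applying (F2) to $J_0$ and $J_1$ shows that $C$ has exactly $u$ elements on each side. Applying it to $B_{a+1}$ shows that some $v_l$ is in $C$. Take the smallest such $l$. Applying (F2) to $B_l$ gives $|T_l\cap C|\ge u$. The side containing $\{v_l\}\cup T_l$ then has at least $u+1$ elements of $C$, a contradiction. So $\gamma\in\Gamma_d$ by Lemma \ref{lem1}(a).

Conversely, let $\gamma\in\Gamma_d$ with $a\ge1$. Choose disjoint bases $J_0,J_1$ among the rows of $\Lambda^{(a)}$. They lie in $R$ because the rows in $S$ are zero. Suppose $l\le a$ and $v_1,\dots,v_{l-1}$ have been chosen with linearly independent rows. Let $C\subset R$ index the rows outside their span. By (F2), $u(C)=a-l+1=:u$. The set $C$ is nonempty and not critical, so $|C|\ge2u+1$. Some side therefore contains at least $u+1$ elements of $C$. That side also contains a basis, so $u$ of its rows extend $v_1,\dots,v_{l-1}$ to a basis. These rows lie in $C$. Let $T_l$ index them, and let $v_l$ be another element of $C$ on the same side. Then $B_l$ indexes a basis, and the rows $v_1,\dots,v_l$ are independent. After $a$ steps we have a scheme whose domain contains $\gamma$.

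Finally, suppose two distinct points of $\Gamma_d$ share $\Omega$ and $\beta$. The matrix $D$ in Lemma \ref{lem2} then vanishes on $S$ and has critical support. This contradicts Lemma \ref{lem1}(a).

\medskip\emph{Part (c).} Take a point of $\Gamma(M)$ and set the last $d$ columns of $L$ to zero. The point stays in $\Gamma(M)$. For $j\in S$, adding a small $t_j$ to $\Sigma_{jj}$ and subtracting it from $\Phi_{jj}$ leaves $\Omega$ unchanged. So $b$ maps a $d$-dimensional ball continuously and injectively into $\R^{d'}$. Invariance of domain gives $d'\ge d$.

\medskip\emph{Part (d).} Sufficiency follows from (b). Suppose $\gamma_0\in\Gamma_P\setminus\Gamma_d$ has loading matrix $\Lambda_0$. By Lemma \ref{lem1}(a), it has a minimal critical set $C$ that misses $S$. If $C=\{j\}$, then $e_j=\Lambda_0y$ for some $y$. Replacing $(\Sigma,\Phi)$ by $(\Sigma+tyy',\Phi-te_je_j')$ for small $t$ changes none of $L$, $\Omega$, and $\beta$, so the map is not one-to-one.

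Otherwise $|C|=2u$ with $u=u(C)$, by Lemma \ref{lem1}(b). For a $p\times m$ matrix $X$ with top $m\times m$ block $X_0$ and remaining block $X_1$, let
\[
P^*(X)=(\det X_0)^{1+\deg P}\,P(X_1X_0\inv).
\]
This extends to a polynomial in $X$. It is nonzero exactly when $X_0$ is nonsingular and $P(X_1X_0\inv)\ne0$, a property that depends only on $\col X$.

Consider the linear space of matrices $X=[Y,Z]$, where $Y$ is $p\times(m-u)$ and $Z$ is a $2u\times u$ matrix placed in the rows $C$ and padded with zeros. One such matrix spans $\col\Lambda_0$, so $P^*$ is not identically zero on this space. It is therefore nonzero at a point where both $u\times u$ halves of $Z$ are nonsingular. For a $u\times u$ matrix $A$, let
\[
Z_1=\begin{pmatrix}I_u\\A\end{pmatrix},\qquad Z_2=\begin{pmatrix}A'\\I_u\end{pmatrix},
\]
padded in the same way. It follows that $P^*([Y,Z_1])$ and $P^*([Y,Z_2])$ are both nonzero polynomials in $(Y,A)$. Choose $(Y,A)$ at which neither vanishes and $A$ has operator norm less than one. Define
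\begin{equation}\label{pair}
G=YY'+Z_1(I_u-A'A)\inv Z_1',\qquad \tilde G=YY'+Z_2(I_u-AA')\inv Z_2'.
\end{equation}
Since $(I_u-A'A)\inv A'=A'(I_u-AA')\inv$, the difference $D=G-\tilde G$ equals $\diag(I_u,-I_u)$ on $C$ and zero elsewhere. The pairs $(G,2I_p)$ and $(\tilde G,2I_p+D)$ are distinct points of $\Gamma_P$ with the same $\Omega$. They have the same $\beta$ because $C$ misses $S$. \qed

\subsection{Proof of Theorem \ref{thm2}}

If $C_*=\{m\}$, the last column of $\Lambda$ is $e_m$. Variance can then be moved between $\Sigma_{mm}$ and $\Phi_{mm}$ without changing $\Omega$, so $\mathcal I$ is infinite. A rational function of one variable that takes a value infinitely often is constant, so $\mathcal I=\mathcal B(\pi)$. From now on, assume $\{m\}$ is not critical. By Lemma \ref{lem1}, $\kappa\le0$, and every critical set has $\kappa=0$.

\medskip\emph{Step 1. If a diagonal matrix $D$ has critical support $C$, and $\col(DN)\subset\col\tilde\Lambda$ for some $\tilde\gamma\in\Gamma_1$, then $C=C_*$.}

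We have $C_*\subset C$. Suppose $C'=C\setminus C_*$ is nonempty, and let $Z$ be the matrix attached to $C$. The vectors in $\col Z$ that vanish on $C'$ form a space of dimension $u(C_*)$. So
\[
\rank Z_{C'}=u(C)-u(C_*)=|C'|/2.
\]
By (\ref{dual}), the vectors in $\col N_C$ supported on $C'$ form a space of dimension $|C'|/2$. Multiplication by $D$ maps this space injectively into $\col\tilde\Lambda$ and preserves supports. Thus $C'$ is critical for $\tilde\gamma$. But $m\notin C'$, which contradicts Lemma \ref{lem1}(a).

\medskip\emph{Step 2. Observationally equivalent points.}

Each element of $\mathcal I\setminus\{\beta\}$ gives a point $\tilde\gamma\ne\gamma$ of $\Gamma(M)$ with the same $\Omega$. By Lemma \ref{lem2}, $D=G-\tilde G$ has critical support. In particular, $\mathcal I=\{\beta\}$ in case (a). Since $DN=-\tilde GN$, Step 1 shows that the support is $C_*$. From here on, $U$ and $Z$ are attached to $C_*$, so the rows of $Z$ are the $z_j'$. By Lemma \ref{lem2}, a diagonal $D$ with support $C_*$ has $\rank(G-D)=m$ if and only if $x_j=1/D_{jj}$ solves (\ref{star}). Therefore $\mathcal I\setminus\{\beta\}$ consists of the numbers $\beta-1/x_m$, where $x$ solves (\ref{star}), has no zero coordinate, and gives $(G-D,\Phi+D)\in\Gamma(M)$. This proves the statements about $\mathcal I$ in (b) and (c).

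\medskip\emph{Step 3. A nonzero diagonal matrix $E$ on $C_*$ with $Z'EZ=0$ is nonsingular.}

Let $C'$ be its support. By (F1), $\rank Z_{C'}\le|C'|/2$. Hence
\[
u(C_*\setminus C')=u(C_*)-\rank Z_{C'}\ge|C_*\setminus C'|/2,
\]
and minimality of $C_*$ forces $C'=C_*$.

In particular, the homogeneous version of (\ref{star}) has a solution space of dimension at most one. For $u\in\{1,2\}$, the number of unknowns, $2u$, exceeds the number of equations, $u(u+1)/2$, by exactly one. The linear map on the left of (\ref{star}) then has a one-dimensional kernel and is onto. This proves the last sentence of the theorem.

\medskip\emph{Step 4. Case (d).}

Let $x$ solve (\ref{star}), and let $E$ be as in Step 3. For small $t\ne0$, the numbers $x_j+E_{jj}/t$ are nonzero and solve (\ref{star}). The corresponding matrix $D(t)$ has entries $t/(E_{jj}+tx_j)$, which tend to zero with $t$. By Step 2, $G-D(t)$ has rank $m$. Since $\Gamma(M)$ is open, $(G-D(t),\Phi+D(t))\in\Gamma(M)$ for small $t$. So $\mathcal I$ is infinite, and it equals $\mathcal B(\pi)$ by rationality.

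\medskip\emph{Step 5. $\partial\tau/\partial\beta=0$ if and only if $C_*$ exists and (\ref{star}) is singular.}

Suppose (\ref{star}) is singular, and take $E$ as in Step 3. By (\ref{dual}) and a dimension count, $\col(EZ)=\col N_{C_*}$. So the matrix $D$ obtained by padding $E\inv$ with zeros satisfies $N'DN=0$. By (F3), there is a path through $\gamma$ along which $G$ and $\Phi$ have derivatives $-D$ and $D$. Along it, $\pi$ and $\tau$ have derivative zero, while $\beta$ has derivative $-D_{mm}\ne0$. Thus $\partial\tau/\partial\beta=0$.

For the converse, follow the path $(\pi,\beta+t)$ and write
\[
\Phi(t)=\Phi+tD_1+t^2D_2+O(t^3),\qquad \Delta(t)=G(t)-G.
\]
Since $\Omega_{mm}$ is fixed, $(D_1)_{mm}=-1$. Because $G(t)$ has rank $m$, the Schur complement of its block on $\col\Lambda$ is zero. Together with $GN=0$, this gives
\begin{equation}\label{schur}
N'\Delta(t)N=N'\Delta(t)G^+\Delta(t)N+O(t^3),
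\end{equation}
where $G^+$ is the Moore--Penrose inverse. If $\partial\tau/\partial\beta=0$, then $\Delta(t)=-tD_1+O(t^2)$, so $N'D_1N=0$. Let $C$ be the support of $D_1$. By (F1), $\rank N_C\le|C|/2$, so $C$ is critical by (\ref{dual}). Also $\col(D_1N)\subset\col\Lambda$, so $C=C_*$ by Step 1 with $\tilde\gamma=\gamma$. Put $E=(D_1)_{C_*}\inv$. The matrix $E\inv$ maps $\col N_{C_*}$ into $\col Z$, and both spaces have dimension $u$. Hence
\begin{equation}\label{self}
\col(EZ)=\col N_{C_*},
\end{equation}
and $Z'EZ=0$. Thus (\ref{star}) is singular.\footnote{In geometric language, (\ref{self}) says that the points $z_j$ are self-associated under the Gale transform; see \citet{EisenbudPopescu2000}.}

\medskip\emph{Step 6. If the first two derivatives of $\tau$ vanish, then (\ref{star}) has a solution.}

Now $\Delta(t)=-tD_1-t^2D_2+O(t^3)$, and $D_1$ has support $C_*$ by Step 5. The $t^2$ terms in (\ref{schur}) give
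\begin{equation}\label{second}
-y'D_2w=y'D_1G^+D_1w\qquad\text{for all }y,w\in\col N.
\end{equation}
Let $C'$ be the part of the support of $D_2$ outside $C_*$, and suppose it is nonempty. If $y$ vanishes on $C_*$, then (\ref{second}) reduces to $y_{C'}'(D_2)_{C'}w_{C'}=0$. The vectors $y_{C'}$ that arise in this way form a space of dimension
\[
\rank N_{C_*\cup C'}-\rank N_{C_*}\ge|C'|/2,
\]
by (\ref{dual}) and $\kappa(C_*\cup C')\le0=\kappa(C_*)$. The vectors $w_{C'}$ form a space of dimension $\rank N_{C'}>|C'|/2$, because $C'$ misses $m$ and so is not critical. This contradicts (F1). Hence $D_2$ vanishes outside $C_*$.

By (\ref{self}), there is a $p\times u$ matrix $Y$ with columns in $\col N$ and $Y_{C_*}=EZ$. Then $D_1Y=\Lambda U$. Applying (\ref{second}) to the columns of $Y$, and using $\Lambda'G^+\Lambda=\Sigma\inv$, gives
\[
-Z'E(D_2)_{C_*}EZ=U'\Sigma\inv U.
\]
So $x_j=-E_{jj}^2(D_2)_{jj}$ solves (\ref{star}). Steps 5 and 6 prove the statements about derivatives in (a), (b), and (c). \qed

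\subsection{Proof of Proposition \ref{prop1}}

Suppose $\zeta$ exists. By invariance of domain, it is a homeomorphism onto an open set. So $\mathcal U$ is a topological manifold of one fixed dimension. For $j\in\{m+1,m+2\}$, let $\mathcal U_j\subset\Gamma(M)$ be the set where the last column of $\Lambda$ vanishes outside $\{m,j\}$. It is a manifold of dimension $q'=q-(p-m-1)$. On it, $\{m,j\}$ is critical, so $\mathcal U_j\subset\mathcal U$ by the last sentence of Theorem \ref{thm2}.

Choose $\gamma\in\mathcal U_{m+1}$ such that $\lambda_{m+1,m}\ne0$ and any $m-1$ rows of $\Lambda^{(m-1)}_R$ are independent. We claim that its only critical set is $\{m,m+1\}$. A critical set $C$ contains $m$. The rank of $\Lambda_{C^c}$ is then $\min(m,|C^c|)$ if $m+1\notin C$, and $\min(m-1,|C^c|)$ if $m+1\in C$. Rank $m$ gives $\kappa(C)<0$. Rank $|C^c|$ gives $\kappa(C)=2m-2p+|C|\le2m-p<0$. In the remaining case, $m+1\in C$ and $\kappa(C)=2-|C|$. This proves the claim.

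Ranks cannot fall under small perturbations, so points near $\gamma$ have no other critical set. Every point of $\mathcal U$ has a critical set, by Theorem \ref{thm2}(a). A nonzero vector in $\col\Lambda$ supported on $\{m,m+1\}$ is a multiple of the last column of $\Lambda$. Therefore $\mathcal U$ and $\mathcal U_{m+1}$ coincide near $\gamma$, and $\mathcal U$ has dimension $q'$. By invariance of domain, $\mathcal U_{m+1}$ is open in $\mathcal U$. But a point whose last column is $e_m$ lies in $\mathcal U_{m+1}$ and is a limit of points of $\mathcal U_{m+2}\setminus\mathcal U_{m+1}$. This is a contradiction. \qed

\subsection{Proof of Proposition \ref{prop2}}

\emph{Part (a).} Write $\gamma=(\nu,\beta)$, where $\nu$ collects the other $q-d$ original parameters. Since $Q_n(\hat\gamma_n)\le Q_n(\gamma_n)=O_p(1)$, we have $\Omega(\hat\gamma_n)-\Omega(\gamma_n)=O_p(n^{-1/2})$. By Theorem \ref{thm1}(b), $(\Omega,\beta)$ is continuous and one-to-one on the compact set $\mathcal K$. Hence $\hat\gamma_n\to_p\gamma_*$. The point $\gamma_*$ lies in some open set $\Gamma(M)$. Theorem \ref{thm1}(a) then gives $\hat\nu_n-\nu_n=O_p(n^{-1/2})$, and it shows that $H=\partial\vech\Omega(\gamma_*)/\partial\nu'$ has rank $q-d$.

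With probability approaching one, $\hat\gamma_n$ is interior and satisfies the first-order condition in $\nu$. Let $\xi\sim N(0,V)$. Linearizing that condition gives, jointly,
\begin{align*}
h_n&=\sqrt n(\hat\nu_n-\nu_n)\to_d h=(H'V\inv H)\inv H'V\inv\xi,\\
r_n&=\sqrt n\,\widehat V_n^{-1/2}\bar g_n(\hat\gamma_n)\to_d r=(I_k-\Pi_{V^{-1/2}H})V^{-1/2}\xi.
\end{align*}
The vectors $h$ and $r$ are jointly normal and uncorrelated, so they are independent. Also, $h$ has a density. Since $Q_n(\hat\gamma_n)=\|r_n\|^2$, part (a) follows.

\medskip\emph{Part (b).} The generic rank of the Jacobian of the factor model is $\min(q,k)$ \citep[Theorem 2]{DSS2007}, which is $q$ here. By (F3), $\col\mathcal J(\gamma)$ depends only on $\Lambda$. So for each value of $\beta$, some $\nu$ gives rank $q$.

Let $w(\nu,\beta)$ be the vector of $q\times q$ minors of $\mathcal J$. For each $n$, the map $y\mapsto w(\nu_n+y/\sqrt n,\beta_n)$ is a nonzero vector of polynomials, with degree bounded in $n$. Divide it by the norm of its coefficient vector, and call the result $w_n$. Every subsequence has a further subsequence along which the coefficients converge to those of a nonzero polynomial vector $w_\infty$. Along it,
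\[
(w_n(h_n),r_n)\to_d(w_\infty(h),r).
\]
Because $h$ has a density, $w_\infty(h)\ne0$ almost surely.

The vectors of maximal minors of $k\times q$ matrices form a closed cone. Away from zero, such a vector determines the column space continuously and is needed only up to scale (the Pl\"ucker embedding). Therefore $\col\mathcal J(\hat\gamma_n)$ converges in distribution, jointly with $r_n$, to a $q$-dimensional subspace $\mathcal T(h)$ that depends only on $h$. This subspace contains $\col H$, because the $\nu$-columns of $\mathcal J(\hat\gamma_n)$ converge in probability to $H$.

Given $h$, the vector $r$ is standard normal on the orthogonal complement of $\col(V^{-1/2}H)$. This complement splits into a $d$-dimensional part inside $V^{-1/2}\mathcal T(h)$ and a $(k-q)$-dimensional part orthogonal to it. The limits of $K_n(\hat\gamma_n)$ and $Q_n(\hat\gamma_n)-K_n(\hat\gamma_n)$ are the squared lengths of the two components of $r$. They are independent $\chi^2_d$ and $\chi^2_{k-q}$ variables for almost every $h$. This law does not depend on the subsequence, so the whole sequence converges. \qed

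\end{document}
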